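# The Lifetime of a Sparse Support under Standardized Recursive Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Known impossibility results for variable screening from recursive pseudo-labels rest on the inherited signal shrinking beneath a fixed noise level. Standardizing the labels removes that mechanism. We ask for how many generations the original support then remains recoverable, and call this number its *lifetime*. For noiseless minimum-norm generators with $p$ Gaussian covariates, $s$ active variables and $r\asymp p$ observations per generation, we find a phase transition in the condition number of the covariance. Below $1+\sqrt{p/r}$, the longest possible lifetime is logarithmic in $p$, and we determine its leading constant. Above this value it has order $p/(s\log p)$, and ordinary sure independence screening attains it. With label noise, the corresponding upper bound holds for every covariance and every learner that is linear in its labels. For factor designs we locate a sharp cutoff generation and show that screening collapse can reverse itself: screening succeeds, fails, and then succeeds again for polynomially many generations, without new real data.

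**Keywords:** Feature screening; Model collapse; Phase transition; Products of random matrices; Recursive synthetic data.

## 1 Introduction

A model trained on its predecessor's labels inherits a distorted version of the original signal. Zhang and Chen (2026) showed that this distortion can defeat variable screening before any final model is fitted, and named the effect *screening collapse*. In their Gaussian model, a selector with $N$ observations from generation $g$ has a minimax advantage over guessing of order at most $\sqrt N\rho^{g/2}$, where $\rho<1$. With polynomially many observations and $\rho$ bounded away from one, the support is lost within $O(\log p)$ generations.

That bound measures the amplitude of the inherited signal. A ranking of variables, however, depends only on the direction of the labeler, and responses are routinely standardized. Their large-sample limit (Corollary 4.2) is already a function of this direction alone, but its behavior at late generations is not evaluated. We therefore ask: **if labels are standardized, how long can the support survive?**

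Two effects compete. Each refit scatters part of the labeler over all directions, which dilutes the signal. Each refit also favors directions of high covariate variance. If the second effect wins, the labeler concentrates on a low-dimensional subspace, where its direction changes slowly. A subspace of dimension about $s\log p$ can store a sparse vector, so the recursion may preserve a compressed copy of the signal for a long time.

We prove the following results.

- The longest lifetime over covariances with a given condition number changes from logarithmic order to order $p/(s\log p)$ at $1+\sqrt{p/r}$.
- With relative label noise $\sigma$, no sequence of linear learners preserves the support beyond order $r/(\sigma^2s\log p)$ generations, whatever the covariance.
- In factor designs, the optimal screening probability falls from one to zero at an explicit generation.
- In some of these designs, sure independence screening (SIS) collapses and later recovers.

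### 1.1 Related Work

*Recursive regression.* Dohmatob, Feng and Kempe (2024) showed that repeated underdetermined refitting increases bias even without label noise. Wu, Yang and Sun (2026) obtained deterministic equivalents for the risk of this recursion, building on Han and Xu (2023). Their spiked-model formulas, derived for a fixed number of iterations, contain the two rates that we call $m^2$ and $\gamma$. These works concern prediction risk. Our lifetimes depend on an effect that vanishes in each step and accumulates over polynomially many steps.

*Screening and spiked covariance.* SIS is due to Fan and Lv (2008). The recursive screening problem and its guessing baseline are those of Zhang and Chen (2026), the closest earlier work. The value $1+\sqrt{p/r}$ is the transition point for principal components found by Baik, Ben Arous and Péché (2005). Paul (2007) computed the eigenvector overlap above it.

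*Techniques.* Spreading a change of measure over many steps is an idea of Arnaudon, Thalmaier and Wang (2006), and it also underlies privacy amplification by iteration (Feldman et al., 2018). Those arguments control how much the dynamics expand distances. Normalized linear maps can expand distances arbitrarily, so we track a cross-ratio, in the spirit of Birkhoff (1957). Dereziński, Liang and Mahoney (2020) obtained exact expected projections by introducing a determinantal surrogate design. Here a determinantal weight arises from conditioning the Gaussian design itself.

### 1.2 Paper Organization

Section 2 defines the lifetime and gives a generic upper bound. Section 3 specifies the Gaussian model, and Section 4 states the phase transition. Section 5 treats factor designs, and Section 6 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2 What is the lifetime of a support?

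Let $S_0$ be a uniformly random $s$-subset of $[p]$. Let $w_0$ vanish outside $S_0$ and have entries $\pm s^{-1/2}$ on $S_0$, with independent fair signs. A recursion started at $\theta_0=w_0$ produces labelers $\theta_g$ whose directions $\bar\theta_g=\theta_g/\|\theta_g\|_2$ form a Markov chain.

A *selector* observes $\bar\theta_g$, knows the model, may randomize, and returns at most $D$ variables, where $D\ge s$. It can simulate a standardized screening sample of any size. Upper bounds for selectors therefore cover every screening method.

**Definition 2.1 (Lifetime).** Let $\pi_g$ be the supremum, over selectors, of the probability of retaining all of $S_0$ at generation $g$. The lifetime is $L=\sup\{g:\pi_g\ge1/2\}$.

The sequence $\pi_g$ is nonincreasing, because a selector can simulate further generations. The minimax failure probability is at least $1-\pi_g$.

Call $f$ *scale-free* if $f(tv)=f(v)$ for all $t>0$. For a given selector, let $\varphi_w(v)$ be the probability that it retains $\operatorname{supp}(w)$ when shown the direction of $v$. Counting subsets gives, for each fixed $v$,
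$$
\mathbb E\varphi_{w_0}(v)\le q:=\binom Ds\Big/\binom ps\le(D/p)^s. \tag{2.1}
$$

**Proposition 2.1 (Generic lifetime principle).** *Suppose $\theta_g$ has the direction of $A_{g-1}\cdots A_0w_0$. Assume that the matrices $A_h$ and $w_0$ are independent, and that $A_hv\ne0$ almost surely for each $v\ne0$. Let $|\cdot|$ be an inner-product norm, $n\ge3$ an integer, and $\Lambda,\varepsilon\ge0$. Suppose that*
$$
\mathbb Ef(A_hv')\le e^{\Lambda}\{\mathbb Ef(A_hv)^2\}^{1/2}+\varepsilon \tag{2.2}
$$
*for all $h$, all measurable scale-free $f$ with values in $[0,1]$, and all nonzero $v,v'$ with $|v'-v|\le2|v|/n$. Then*
$$
\pi_{4n}^2\le4e^{4n\Lambda}\sqrt q+16n\varepsilon .
$$

Condition (2.2) says that one generation blurs nearby directions. No contraction or spectral assumption is needed. The proof runs two signals through the same matrices and shows that, whatever those matrices are, small perturbations can steer one trajectory or its negative onto the other.

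## 3 Theoretical Setup

### 3.1 Standardized Recursive Generator

Let $X_g\in\mathbb R^{r\times p}$ be independent designs with iid $N(0,\Sigma)$ rows, and let $\eta_g\sim N(0,I_r)$ be independent noise. Write $\|v\|_\Sigma^2=v^\top\Sigma v$. For a relative noise level $\sigma\ge0$, set
$$
Y_g=X_g\theta_g+\sigma\|\theta_g\|_\Sigma\,\eta_g,\qquad \theta_{g+1}=X_g^\dagger Y_g. \tag{3.1}
$$
Dividing $Y_g$ by its population or sample standard deviation changes none of the directions $\bar\theta_g$. When $\sigma=0$, we have $\theta_{g+1}=P_g\theta_g$ with $P_g=X_g^\dagger X_g$. This is exactly the noiseless generator of Zhang and Chen.

Let $\mathcal C_\ell$ be the set of $p\times p$ correlation matrices with condition number at most $\ell$. Unless stated otherwise, $p\to\infty$ with
$$
r/p\to\gamma\in(0,1),\qquad s=p^{b+o(1)},\qquad s\le D\le p^{1-c_0},
$$
where $b\in[0,1)$, $c_0>0$, $\ell>1$ and $\sigma$ are fixed. Thus $c_0s\log p\le\log(1/q)\le s\log p$. Positive constants $c,C$ depend only on the fixed parameters. Define
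$$
m=\frac{\ell\gamma}{1-\gamma+\ell\gamma}\in(\gamma,1).
$$
Direct algebra shows that $m^2>\gamma$ if and only if $\ell>1+\gamma^{-1/2}$.

### 3.2 SIS from Standardized Labels

For statements about SIS, draw $N=p$ fresh observations
$$
Z_i\sim N(0,\Sigma),\qquad Y_i^{\rm scr}=Z_i^\top\theta_g/\|\theta_g\|_\Sigma+\xi_i,
$$
with independent $\xi_i\sim N(0,\sigma_{\rm sis}^2)$ and fixed $\sigma_{\rm sis}>0$. SIS keeps the $D$ coordinates of $\widehat\omega=N^{-1}\sum_iZ_iY_i^{\rm scr}$ with the largest absolute values.

## 4 Theory of the Lifetime

### 4.1 The Phase Transition

Let $L^*(\ell)$ be the supremum of the lifetime over $\Sigma\in\mathcal C_\ell$.

**Theorem 4.1 (Logarithmic and polynomial lifetimes).** *Let $\sigma=0$.*

*(a) If $\ell<1+\gamma^{-1/2}$, then*
$$
L^*(\ell)=\{1+o(1)\}\,\frac{\log(p/s)}{\log(\gamma/m^2)}.
$$

*(b) If $\ell>1+\gamma^{-1/2}$, then*
$$
\frac{cp}{s\log p}\le L^*(\ell)\le\frac{Cp}{s\log p}.
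$$
*SIS attains the lower bound in (b) for a circulant covariance.*

For example, take $r=p/4$ and $s$ fixed. Every covariance with condition number $2.9$ loses the support in $O(\log p)$ generations. Some covariance with condition number $3.1$ keeps it for order $p/\log p$ generations. No larger fixed condition number improves that order.

The next two subsections give the upper bounds. The lower bounds come from Section 5.

### 4.2 An Upper Bound for All Linear Learners

**Theorem 4.2 (Covariance-uniform impossibility).**

*(a) Let $\sigma=0$ and $\Sigma\in\mathcal C_\ell$. For $C\le g\le p$,*
$$
\pi_g\le2q^{1/4}e^{Cp/g}+Ce^{-cp}.
$$

*(b) Let $\sigma>0$, and let $r,p$, $s\le D\le p$ and $\Sigma\succ0$ be arbitrary. Replace $X_g^\dagger$ in (3.1) by any nonzero matrix $H_g(X_g)$ that depends measurably on $X_g$. For $g\ge\max(12,40/\sigma)$,*
$$
\pi_g\le2q^{1/4}\exp\Big(\frac{160\,r}{\sigma^2g}\Big).
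$$

Part (b) covers ridge regression, principal-component regression, and early-stopped gradient descent from zero. The tuning may depend on the design and the generation, but not on the labels.

### 4.3 Contraction below the Threshold

The logarithmic bound rests on a finite-sample property of a single projection $P=X^\dagger X$.

**Proposition 4.1 (Conditional mean of the projection).** *Let $2\le r\le p-2$, $\Sigma\in\mathcal C_\ell$, $v\ne0$ and $u=Pv/\|Pv\|_2$. Then*
$$
0\preceq\mathbb E[P\mid u]-uu^\top\preceq m_pI,\qquad m_p=\frac{\ell(r-1)}{\ell(r-1)+p-r-1}.
$$

Note that $m_p\to m$. Roughly, a perturbation of the labeler shrinks by the factor $m$ per generation, while the labeler itself shrinks no faster than $\sqrt\gamma$ in the long run. The next theorem makes this precise.

**Theorem 4.3 (Contraction of directions).** *Let $\sigma=0$ and $\ell<1+\gamma^{-1/2}$. There is a sequence $\zeta_p\to m/\sqrt\gamma<1$ such that the following holds for all $\Sigma\in\mathcal C_\ell$ and all $g$. The laws of $\bar\theta_g$ from any two starting points are within $C\zeta_p^g$ in Wasserstein-1 distance, and*
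$$
\pi_{g+1}\le C\sqrt{p/s}\,\zeta_p^{\,g}+(CD/p)^{s/2}+Ce^{-cp}.
$$

## 5 How Factor Structure Delays and Reverses Screening Collapse

Let $\Pi$ be an orthogonal projection of rank $k=o(p)$ with constant diagonal, and put
$$
\Sigma=\frac{I+(\ell-1)\Pi}{1+(\ell-1)k/p}\in\mathcal C_\ell .
$$
We call this an *incoherent factor design* if, with probability tending to one,
$$
\|(p/k)\Pi w_0-w_0\|_\infty\le1/(4\sqrt s). \tag{5.1}
$$

**Proposition 5.1 (Existence).** *For even $k$ with $Cs\log p\le k=o(p)$, there is a circulant incoherent factor design.*

This section allows any fixed $\sigma\ge0$. Define
$$
\mu_0=\gamma+\frac{\sigma^2\gamma}{1-\gamma},\qquad \mu_1=m+\frac{\ell\sigma^2\gamma}{1-\gamma},
$$
and, when $m^2>\mu_0$,
$$
x_*=\frac{m^2-\mu_0}{\mu_1-\mu_0},\qquad \kappa=\frac{(m^2-\gamma^2)(1-x_*)}{\ell\gamma^2x_*}.
$$

**Theorem 5.1 (Cutoff in factor designs).** *Consider an incoherent factor design with $k=p^{a+o(1)}$, where $b<a<1$, and with $m^2\ne\mu_0$. Set*
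$$
g_*=\begin{cases}
\max\Big\{\dfrac{\log(p/s)}{\log(\mu_0/\gamma^2)},\ \dfrac{\log(k/s)}{\log(\mu_0/m^2)}\Big\},& m^2<\mu_0,\\[3mm]
\dfrac{p}{\kappa k}\log(k/s),& m^2>\mu_0 .
\end{cases}
$$
*For fixed $u\in(0,1)$, we have $\pi_{\lfloor ug_*\rfloor}\to1$, and SIS achieves this when $m^2>\mu_0$. For fixed $u>1$, we have $\pi_{\lfloor ug_*\rfloor}\to0$, provided that $q\le1/p$.*

The last condition holds whenever $D=s$ or $s\ge1/c_0$. Above the threshold, SIS with $p$ observations and no knowledge of $\Sigma$ therefore lasts as long, to first order, as any selector that sees the labeler's direction exactly.

**Remark 5.1.** Above the threshold, the proof shows that $\|\Pi\bar\theta_g\|_2^2$ settles at $x_*$. When $\sigma=0$,
$$
x_*=\frac{\gamma(\ell-1)^2-1}{(\ell-1)\{1+\gamma(\ell-1)\}}.
$$
This equals the squared overlap of a sample principal component with its population spike (Paul, 2007). Recursive relabeling thus reproduces both the threshold and the overlap of principal component analysis.

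Taking $k$ as small as Proposition 5.1 permits gives the longest lifetime.

**Proposition 5.2 (Longest-lived designs).** *Suppose $m^2>\mu_0$. Let $k=2\lceil C_1s\log p\rceil$ with $C_1$ a sufficiently large constant. In an incoherent factor design, SIS retains $S_0$ at generation $\lfloor p/k\rfloor$ with probability tending to one.*

In particular, Theorem 4.2(b) gives the correct order whenever $m^2>\mu_0$. The factor component starts with only a fraction $k/p$ of the labeler's energy and needs time to grow. SIS can lose the support in the meantime.

**Theorem 5.2 (Collapse followed by recovery).** *In the setting of Theorem 5.1, suppose $m^2>\mu_0$ and*
$$
u_1:=\frac{1-b}{\log(\mu_0/\gamma^2)}<u_2:=\frac{1+b-2a}{\log(m^2/\mu_0)}.
$$
*For every fixed small $\delta>0$, the probability that SIS retains $S_0$ tends to*
$$
\begin{cases}
1,& g\le(u_1-\delta)\log p,\\
0,& (u_1+\delta)\log p\le g\le(u_2-\delta)\log p,\\
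1,& (u_2+\delta)\log p\le g\le(1-\delta)g_* .
\end{cases}
$$

For instance, take $\sigma=0$, $\gamma=1/4$, $\ell=4$, $k\sim p^{1/4}$ and fixed $D=s$. SIS collapses near generation $0.72\log p$ and recovers near $1.87\log p$. It then works until about $0.074\,p^{3/4}\log p$, after which every selector fails. During the recovery, the omitted-support loss of Zhang and Chen is zero with probability tending to one.

## 6 Discussion and Conclusion

A recursive labeler loses its amplitude and its information about the support on different time scales. Under weak covariate dependence both scales are logarithmic. Past the principal-component threshold the second can be nearly linear in $p$, and a screening failure at one generation need not be permanent. Linear relabeling nevertheless always loses the support in the end.

The critical case $\ell=1+\gamma^{-1/2}$ and the leading constant in Theorem 4.1(b) remain open. That theorem optimizes over covariances, and a large condition number alone does not imply a long lifetime. Our upper bounds use linearity in the labels and do not cover sparse learners such as the lasso.

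---

## Supplementary Material

Unmarked norms $\|\cdot\|$ are Euclidean or operator norms.

### S1 Proof of Proposition 2.1

Put $g=4n$ and fix a selector with success probability $\pi$. Let $w,w'$ be independent copies of $w_0$, and set $v_h=A_{h-1}\cdots A_0w$ and $v_h'=A_{h-1}\cdots A_0w'$. Conditioning on the matrices and applying Jensen's inequality gives
$$
\pi^2\le\mathbb E[\varphi_w(v_g)\varphi_{w'}(v_g')]. \tag{S1}
$$

*Four pursuers.* For a sign $e\in\{\pm1\}$, define $z_h=e\alpha_hv_h'+\beta_hv_h$ by $(\alpha_0,\beta_0)=(1,0)$ and
$$
\alpha_{h+1}=\Big(\alpha_h-\frac{|z_h|}{n|v_h'|}\Big)_+,\qquad \beta_{h+1}=\beta_h+\frac{|z_h|}{n|v_h|}.
$$
Then $z_{h+1}=A_h\tilde z_h$, where $\tilde z_h=e\alpha_{h+1}v'_h+\beta_{h+1}v_h$ is determined before $A_h$ is drawn and $|\tilde z_h-z_h|\le2|z_h|/n$. In particular, $z_h\ne0$ almost surely. Define $z_h',\alpha_h',\beta_h'$ by exchanging $w$ and $w'$. The two signs give four processes.

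*One pursuer reaches its target.* Choose $e$ so that $e\langle v_h,v_h'\rangle\ge0$ for at least $2n$ indices $h<g$, and call these indices acute. Suppose that $\alpha_g,\alpha_g'>0$. The ratios $T_h=\beta_h/\alpha_h$ and $T_h'=\beta_h'/\alpha_h'$ are then finite and nondecreasing for $h\le g$. Put $R_h=(T_hT_h')^{1/2}$ and $d_h=|v_h'|/|v_h|$.

At an acute index, $|z_h|\ge\max(\alpha_h|v_h'|,\beta_h|v_h|)$, and likewise for $z_h'$. Therefore
$$
T_{h+1}\ge T_h+\frac{d_h}n,\qquad T'_{h+1}\ge T_h'+\frac1{nd_h},
$$
and, if $h\ge1$,
$$
\frac1{T_h}\ge\frac1{T_{h+1}}+\frac1{nd_h},\qquad \frac1{T_h'}\ge\frac1{T_{h+1}'}+\frac{d_h}n .
$$
By Cauchy–Schwarz, $R_{h+1}\ge R_h+1/n$ and $1/R_h\ge1/R_{h+1}+1/n$. After $n$ acute indices we have $R\ge1$. After $n$ more we have $1/R\le0$, a contradiction.

Hence $z_g$ is a positive multiple of $v_g$, or $z_g'$ is a positive multiple of $v_g'$. It follows that
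$$
\varphi_w(v_g)\varphi_{w'}(v_g')\le\sum_{e=\pm1}\{\varphi_w(z_g)+\varphi_{w'}(z_g')\}. \tag{S2}
$$

*Each pursuer rarely succeeds.* Now fix $e$ and condition on $w,w'$. Let
$$
F_h(v)=\mathbb E\varphi_w(A_{g-1}\cdots A_hv),\qquad f_h=\min\{1,e^{(g-h)\Lambda}F_h^{1/2}\}.
$$
Applying (2.2) to $f_{h+1}$, and using $f_{h+1}\le 1$, gives
$$
\mathbb E[f_{h+1}(z_{h+1})\mid A_0,\dots,A_{h-1}]\le f_h(z_h)+\varepsilon .
$$
Also $\varphi_w\le f_g$. Since $w$ is independent of $w'$ and the matrices, (2.1) gives $\mathbb EF_0(ew')\le q$. Thus, unconditionally, $\mathbb E\varphi_w(z_g)\le e^{g\Lambda}\sqrt q+g\varepsilon$. The same bound holds for all four pursuers, and (S1) and (S2) finish the proof. ∎

### S2 One Generation: Proofs of Proposition 4.1 and Theorem 4.2

Rescaling $\Sigma$ does not affect the recursion. In S2 and S3, we rescale each $\Sigma\in\mathcal C_\ell$ so that $I\preceq\Sigma\preceq\ell I$. We use two standard facts.

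1. With probability at least $1-Ce^{-cp}$, all singular values of $X$ lie in $[c\sqrt p,C\sqrt p]$ (Davidson and Szarek, 2001).
2. The row space $\mathcal V$ of $X$ is distributed as $\Sigma^{1/2}\mathcal V_0$, with $\mathcal V_0$ a uniform $r$-dimensional subspace. Its density relative to the uniform law is
$$
J(\mathcal V)=(\det\Sigma)^{-r/2}\det(O^\top\Sigma^{-1}O)^{-p/2},
$$
where $O$ is any orthonormal basis of $\mathcal V$ (Chikuse, 1990).

For a unit vector $v$, we have $\|Pv\|\ge\|Xv\|/\|X\|$ and $\|(I-P)v\|\ge\operatorname{dist}(\Sigma^{-1/2}v,\mathcal V_0)$. Chi-squared tail and moment bounds therefore give
$$
\mathbb P\{\min(\|Pv\|,\|(I-P)v\|)<c\}\le Ce^{-cp},\qquad \mathbb E\|Pv\|^{-2}\le C. \tag{S3}
$$

We next compute the law of $u=Pv/\|Pv\|$. Write $v_\perp=v-\langle v,u\rangle u$. Under the uniform law, the squared cosine of the angle between $u$ and $v$ is $\mathrm{Beta}(r/2,(p-r)/2)$. Hence $u$ has density proportional to $(\langle v,u\rangle_+/\|v_\perp\|)^{r-1}$ on the sphere. Given $u$, rotational invariance shows that $\mathcal V=\mathbb Ru\oplus\mathcal V'$, where $\mathcal V'$ is a uniform $(r-1)$-dimensional subspace of $\{u,v\}^\perp$. For general $\Sigma$, the density of $u$ is therefore
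$$
\psi(v,u)=c_{r,p}\Big(\frac{\langle v,u\rangle_+}{\|v_\perp\|}\Big)^{r-1}\mathbb E_{\mathcal V'}J(\mathbb Ru\oplus\mathcal V'), \tag{S4}
$$
and the conditional density of $\mathcal V'$ is proportional to $J(\mathbb Ru\oplus\mathcal V')$.

**Proof of Proposition 4.1.** We have $P=uu^\top+P'$, where $P'$ projects onto $\mathcal V'$. On the $(p-2)$-dimensional space $\{u,v\}^\perp$, define $\Omega$ by
$$
y^\top\Omega^{-1}y=\min_t\,(y+tu)^\top\Sigma^{-1}(y+tu).
$$
Its eigenvalues $\lambda_i$ lie in $[1,\ell]$. By the Schur complement formula, the conditional density of $\mathcal V'$ is proportional to $\det(O'^\top\Omega^{-1}O')^{-p/2}$, where $O'$ is an orthonormal basis of $\mathcal V'$.

Let $O$ be a uniform orthonormal $(r-1)$-frame in this space. By fact 2, the span of $\Omega^{1/2}O$ has a density of the same form with exponent $-(p-2)/2$. For that span, $\det(O'^\top\Omega^{-1}O')^{-1}=\det(O^\top\Omega O)$. The conditional law of $\mathcal V'$ is thus the law of this span weighted by $\det(O^\top\Omega O)$.

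Work in an eigenbasis of $\Omega$. Sign symmetry makes $\mathbb E[P'\mid u]$ diagonal, and $P'_{ii}=\lambda_i\partial_{\lambda_i}\log\det(O^\top\Omega O)$. By Cauchy–Binet, $\mathbb E\det(O^\top\Omega O)$ is a constant multiple of the elementary symmetric polynomial $e_{r-1}(\lambda)$. Hence
$$
\mathbb E[P'_{ii}\mid u]=\frac{\lambda_ie_{r-2}(\lambda_{-i})}{\lambda_ie_{r-2}(\lambda_{-i})+e_{r-1}(\lambda_{-i})}.
$$
Double counting and $\lambda_j\ge1$ give $(r-1)e_{r-1}(\lambda_{-i})\ge(p-r-1)e_{r-2}(\lambda_{-i})$. Since $\lambda_i\le\ell$, the displayed ratio is at most $m_p$. ∎

Let $Kf(v)=\mathbb E[f(\theta_{g+1})\mid\theta_g=v]$ be the transition operator.

**Lemma S1 (One-step smoothing).** *Let $f$ be measurable and scale-free, with values in $[0,1]$.*

*(a) If $\sigma=0$, $\Sigma\in\mathcal C_\ell$ and $\|v'-v\|\le\delta\|v\|$ with $\delta\le c$, then*
$$
Kf(v')\le e^{Cp\delta^2}\{K(f^2)(v)\}^{1/2}+Ce^{-cp}.
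$$

*(b) In the setting of Theorem 4.2(b), if $\|v'-v\|_\Sigma\le\delta\|v\|_\Sigma$ with $\delta\le\sigma/4$ and $\delta<1$, then*
$$
Kf(v')\le e^{4r\delta^2/\sigma^2}\{K(f^2)(v)\}^{1/2}.
$$

*Proof.* (a) Scale so that $\|v'\|=1$, and put $v_t=v'+t(v-v')$ for $|t|\le1$. Let $G=\{u:\langle v',u\rangle\ge c,\ \|v'_\perp\|\ge c\}$, with $c$ from (S3).

Fix $u\in G$. For small $\delta$, both $\langle v_t,u\rangle$ and $\|(v_t)_\perp\|$ are at least $c/2$. The vectors $(v_t)_\perp$ lie in one plane orthogonal to $u$. Let $R_t$ be the rotation of that plane taking the direction of $v'_\perp$ to that of $(v_t)_\perp$. Its first two derivatives have rank at most two and norms $O(\delta)$ and $O(\delta^2)$.

The rotation fixes $u$ and maps $\{u,v'\}^\perp$ onto $\{u,v_t\}^\perp$. Thus (S4) reads $\psi(v_t,u)=\mathbb Ee^{\Psi(t)}$, where
$$
\Psi(t)=\text{const}+(r-1)\log\frac{\langle v_t,u\rangle}{\|(v_t)_\perp\|}-\frac p2\log\det B_t,\qquad B_t=O^\top R_t^\top\Sigma^{-1}R_tO,
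$$
and the law of $O$ does not depend on $t$. The derivatives $\dot B_t,\ddot B_t$ have rank at most six and norms $O(\delta),O(\delta^2)$, while $\|B_t^{-1}\|\le\ell$. Since
$$
(\log\det B_t)''=\operatorname{tr}(B_t^{-1}\ddot B_t)-\operatorname{tr}\{(B_t^{-1}\dot B_t)^2\},
$$
we obtain $|\Psi''|\le Cp\delta^2$. Hence $2\Psi(0)\le\Psi(1)+\Psi(-1)+Cp\delta^2$, and Cauchy–Schwarz gives
$$
\psi(v',u)\le e^{Cp\delta^2}\{\psi(v,u)\psi(v_{-1},u)\}^{1/2}\qquad(u\in G).
$$
Multiply by $f$, integrate over $G$, and apply Cauchy–Schwarz again. By (S3), the complement of $G$ contributes at most $Ce^{-cp}$.

(b) Normalize $v$ and $v'$ in $\|\cdot\|_\Sigma$. Their difference $\Delta$ then satisfies $\|\Delta\|_\Sigma\le2\delta$. The likelihood ratio between the two laws of $(X,Y)$ has second moment
$$
\mathbb Ee^{\|X\Delta\|^2/\sigma^2}=(1-2\|\Delta\|_\Sigma^2/\sigma^2)^{-r/2}\le e^{8r\delta^2/\sigma^2}.
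$$
Cauchy–Schwarz gives the claim. ∎

**Proof of Theorem 4.2.** Apply Proposition 2.1 with $n=\lfloor g/4\rfloor\ge g/5$ and Lemma S1 with $\delta=2/n$, and use $\pi_g\le\pi_{4n}$. For (a), take $A_h=P_h$, $\Lambda=Cp/n^2$ and $\varepsilon=Ce^{-cp}$.

For (b), take $A_h=H_h(X_h)(X_h+\sigma X_h')$, with $X_h'$ an independent copy of $X_h$. Since $X_h'v\sim N(0,\|v\|_\Sigma^2I_r)$, this linear recursion has the required law. With the norm $\|\cdot\|_\Sigma$, $\Lambda=16r/(n\sigma)^2$ and $\varepsilon=0$, we get $\pi_g\le2q^{1/4}\exp\{32r/(n\sigma^2)\}$. ∎

### S3 Proof of Theorem 4.3

*A norm in which the labeler shrinks slowly.* Work in an eigenbasis of $\Sigma$, so that the columns $X_{(i)}$ of $X$ are independent. Let $B_{ij}=\mathbb EP_{ij}^2$.

For a set $I$ of one or two indices, the Woodbury identity gives $P_{II}=M(\mathrm{Id}+M)^{-1}$, where $M=X_I^\top(X_{-I}X_{-I}^\top)^{-1}X_I$. When $I=\{i\}$, the scalar $M$ is at most $\ell$ times its value for $\Sigma=\mathrm{Id}$, and that value tends in probability to $\gamma/(1-\gamma)$. When $I=\{i,j\}$, we have $P_{ij}=M_{12}/\det(\mathrm{Id}+M)$. Given all columns except $X_{(i)}$, the entry $M_{12}$ is a centered Gaussian. Outside events of probability $Ce^{-cp}$, its conditional variance lies in $[c/p,C/p]$ and $\|M\|\le C$. Consequently,
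$$
B_{ii}\le m^2+o(1),\qquad c/p\le B_{ij}\le C/p\quad(i\ne j).
$$

Let $\mu$ be the Perron eigenvalue of the symmetric matrix $B$, with positive eigenvector $(Q_i)$ normalized by $\sum_iQ_i=p$. The row sums of $B$ are $\mathbb EP_{ii}$, which are at most one and total $r$. Hence $r/p\le\mu\le1$. Because $m^2<\gamma$, we have $c\le\mu-B_{ii}\le1$. The identity
$$
(\mu-B_{ii})Q_i=\sum_{j\ne i}B_{ij}Q_j
$$
now gives $Q_i\le C$, and then $Q_i\ge c$.

For $Q=\operatorname{diag}(Q_i)$, sign symmetry yields $\mathbb E[PQP]=\mu Q$. On the event in fact 1, the map $X\mapsto P$ is $C/\sqrt p$-Lipschitz. Gaussian concentration, applied to a Lipschitz extension of $X\mapsto\|Pv\|_Q$, shows that $\|Pv\|_Q/\|v\|_Q-\sqrt\mu\to0$ in probability, uniformly in $v$ and $\Sigma$. By (S3), the reciprocals of these ratios are uniformly integrable. Thus
$$
\sup_v\mathbb E\frac{\|v\|_Q}{\|Pv\|_Q}\le\gamma^{-1/2}+o(1). \tag{S5}
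$$

*Gradient contraction.* For scale-free $f\in C^1(\mathbb R^p\setminus\{0\})$, put $[f]=\sup_v\|v\|_Q\|\nabla f(v)\|$. The moment bound in (S3) justifies differentiating under the expectation, so $Kf$ is $C^1$ and $\nabla Kf(v)=\mathbb E[P\nabla f(Pv)]$.

The vector $Pv=\langle v,u\rangle u$ is a function of $u$. Also $\nabla f(Pv)\perp u$, because $f$ is scale-free. Conditioning on $u$ and applying Proposition 4.1 gives
$$
\|\nabla Kf(v)\|\le m_p\,\mathbb E\|\nabla f(Pv)\|.
$$
With (S5), this yields $[Kf]\le\zeta_p[f]$, where $\zeta_p=m/\sqrt\gamma+o(1)$. Iteration and Kantorovich duality give the Wasserstein bound.

*Screening.* For each value $w$ of $w_0$, couple $\bar\theta_g$ optimally with $\bar\theta_g^\circ$, the chain started from one fixed vector. Lemma S1(a) with $\delta=\sqrt{s/p}$ gives
$$
K\varphi_w(\bar\theta_g)\le\mathbf 1\{\|\bar\theta_g-\bar\theta_g^\circ\|>\delta\}+e^{Cs}\{K\varphi_w(\bar\theta_g^\circ)\}^{1/2}+Ce^{-cp}.
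$$
The law of $\bar\theta_g^\circ$ does not depend on $w$. Averaging, and using Markov's inequality, Jensen's inequality and (2.1), completes the proof. ∎

### S4 Dynamics in Factor Designs

Put $\tau=k/p$, $t=\gamma/(1-\gamma)$ and $\omega=m^2/(\ell\gamma^2)=\ell(1+t)^2/(1+\ell t)^2$. Define
$$
T(x)=\mu_1x+\mu_0(1-x),\qquad \nu(x)=T(x)-m^2x-\gamma^2(1-x).
$$
Both functions lie between positive constants on $[0,1]$. Write
$$
\bar\theta_h=\sqrt{x_h}\,U_h+\sqrt{1-x_h}\,V_h,
$$
with unit vectors $U_h\in\operatorname{ran}\Pi$ and $V_h\in\ker\Pi$.

**Lemma S2 (One refit).** *Let $\log p\le k=o(p)$, and let $\theta^+$ be one step of (3.1) from $\sqrt x\,U+\sqrt{1-x}\,V$. With probability at least $1-p^{-2}$, and with errors uniform in $x$,*
$$
\begin{aligned}
\langle\theta^+,U\rangle&=\{m+o(1)\}\sqrt x+O(\sqrt{\log p/p}),&\qquad \langle\theta^+,V\rangle&=\gamma\sqrt{1-x}+o(1),\\
\|(\Pi-UU^\top)\theta^+\|^2&=\tau\omega\nu(x)\{1+o(1)+O(\sqrt{\log p/k})\},& \|\theta^+\|^2&=T(x)+o(1).
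\end{aligned}
$$

*Proof.* Rescale so that $\Sigma=I+(\ell-1)\Pi$. In an eigenbasis containing $U$ and $V$, write $X=[\sqrt\ell z_1,\sqrt\ell G,z_2,G_0]$ with independent standard Gaussian blocks, where $z_1,z_2$ correspond to $U,V$ and $G$ has $k-1$ columns. Then $Y=Fy$, where
$$
F=[z_1,G,z_2,\eta],\qquad y=(\sqrt{\ell x},\,0,\,\sqrt{1-x},\,\sigma\sqrt{1-x+\ell x})^\top .
$$
Each estimate below fails with probability $O(p^{-3})$.

Let $W_0=G_0G_0^\top$. The Marchenko–Pastur law and Gaussian concentration of singular values give
$$
\|W_0^{-1}\|\le C/p,\qquad \operatorname{tr}W_0^{-1}=t+o(1),\qquad p\operatorname{tr}W_0^{-2}=t(1+t)^2+o(1).
$$
Given $W_0$, Bernstein's inequality for Gaussian quadratic forms on a net of the sphere in $\mathbb R^{k+2}$ gives, in operator norm,
$$
F^\top W_0^{-1}F=tI+o(1),\qquad pF^\top W_0^{-2}F=t(1+t)^2I+o(1).
$$
For diagonal $0\preceq E\preceq\ell I$, put $W_E=W_0+FEF^\top$. The identity $W_E^{-1}F=W_0^{-1}F(I+EF^\top W_0^{-1}F)^{-1}$ yields
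$$
F^\top W_E^{-1}F=t(I+tE)^{-1}+o(1),\qquad pF^\top W_E^{-2}F=t(1+t)^2(I+tE)^{-2}+o(1). \tag{S6}
$$

The matrix $W=XX^\top$ corresponds to $E=\operatorname{diag}(\ell I_k,1,0)$. Thus (S6) gives the stated values of $\|\theta^+\|^2=Y^\top W^{-1}Y$ and $\langle\theta^+,V\rangle=z_2^\top W^{-1}Y$. It also gives $\ell z_1^\top W^{-1}z_1=m+o(1)$.

For $\langle\theta^+,U\rangle=\sqrt\ell z_1^\top W^{-1}Y$, it remains to bound the contribution of $Y'=Y-\sqrt{\ell x}z_1$. By Sherman–Morrison,
$$
|z_1^\top W^{-1}Y'|\le|z_1^\top(W-\ell z_1z_1^\top)^{-1}Y'|.
$$
The last inner product is conditionally Gaussian with variance $O(1/p)$, so it is $O(\sqrt{\log p/p})$.

Finally, let $W'=W-\ell GG^\top$. Then
$$
G^\top W^{-1}Y=(I+\ell G^\top W'^{-1}G)^{-1}G^\top W'^{-1}Y .
$$
By (S6), $G^\top W'^{-1}G=tI+o(1)$ and $p\|W'^{-1}Y\|^2=(1+t)^2\nu(x)+o(1)$. Since $G$ is independent of $(W',Y)$, the ratio $\|G^\top W'^{-1}Y\|^2/\|W'^{-1}Y\|^2$ is $\chi^2_{k-1}$. This gives the estimate for $\|(\Pi-UU^\top)\theta^+\|^2=\ell\|G^\top W^{-1}Y\|^2$. ∎

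Let $\mathcal G$ be generated by $w_0$ and by the four scalars of Lemma S2 at every step. Put
$$
\rho_h=\langle U_{h+1},U_h\rangle,\quad \rho_h'=\langle V_{h+1},V_h\rangle,\quad \Gamma_g=\prod_{h<g}\rho_h,\quad \Gamma_g'=\prod_{h<g}\rho_h'.
$$
These quantities and $x_h$ are $\mathcal G$-measurable. Let $\delta_p=\sqrt{\log p/k}+o(1)$, where the $o(1)$ term dominates $\tau$ and the $o(1)$ errors in Lemma S2.

**Lemma S3 (The scalar path).** *Consider an incoherent factor design with $\delta_p$ below a sufficiently small constant, and put $\lambda=m^2/\mu_0$. With probability tending to one, the following hold for all $g\le p$.*

*(i) $c\tau\le x_g\le1-c$ and $\Gamma_g,\Gamma_g'>0$. Moreover $\rho_h'^2=(\gamma^2/\mu_0)e^{O(\delta_p+x_h)}$ for $h<g$.*

*(ii) If $\lambda<1$, then $x_g\asymp\tau$ and $\Gamma_g^2\asymp\lambda^ge^{O(\delta_pg)}$.*

*(iii) If $\lambda>1$, then*
$$
c\min\{1,\tau(e^{-C\delta_p}\lambda)^g\}\le x_g\le C\tau(e^{C\delta_p}\lambda)^g,\qquad \Gamma_g^2\asymp e^{-\kappa\tau g\{1+O(\delta_p)\}},
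$$
*and $x_g=x_*+O(\delta_p)$ for $g\ge C\log(1/\tau)$.*

*Proof.* Work on the event that (5.1) holds and Lemma S2 applies at each of the first $p$ steps. By (5.1), $x_0=w_0^\top\Pi w_0\in[3\tau/4,5\tau/4]$. Lemma S2 gives $c\tau\le x_{h+1}\le m^2/\mu_1+o(1)$. Its additive errors are therefore relative errors of size $O(\delta_p)$. Hence $\rho_h,\rho_h'>0$ and
$$
x_{h+1}=e^{O(\delta_p)}\frac{m^2x_h+\tau\omega\nu(x_h)}{T(x_h)},\qquad
\rho_h^{-2}=1+e^{O(\delta_p)}\frac{\tau\omega\nu(x_h)}{m^2x_h}. \tag{S7}
$$
Similarly, $\rho_h'^2=e^{O(\delta_p)}\gamma^2(1-x_h)/\{T(x_h)-m^2x_h\}$, which proves (i).

Since $T\ge\mu_0$, we have $x_{h+1}\le e^{C\delta_p}\lambda x_h+C\tau$. This gives the upper bounds on $x_g$ in (ii) and (iii). When $\lambda<1$, (S7) then gives $\rho_h^2=e^{O(\delta_p)}\lambda x_h/x_{h+1}$. The product telescopes, proving (ii).

Let $\lambda>1$. Dropping the $\tau$ term in (S7) gives
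$$
x_{h+1}^{-1}\le e^{C\delta_p}\{\lambda^{-1}x_h^{-1}+(1-\lambda^{-1})x_*^{-1}\}.
$$
Consequently,
$$
x_h^{-1}\le C\tau^{-1}(e^{C\delta_p}/\lambda)^h+C, \tag{S8}
$$
which is the lower bound in (iii). After $C\log(1/\tau)$ steps, $x_h\ge c$. From then on, (S7) reads
$$
x_{h+1}^{-1}-x_*^{-1}=\lambda^{-1}(x_h^{-1}-x_*^{-1})+O(\delta_p).
$$
A further $C\log(1/\tau)$ steps give $x_h=x_*+O(\delta_p)$.

By (S7) and (S8), these initial steps contribute $O(1)$ to $-\log\Gamma_g^2$. Each later step contributes $\kappa\tau\{1+O(\delta_p)\}$, because $T(x_*)=m^2$ implies $\omega\nu(x_*)/(m^2x_*)=\kappa$. ∎

The transition law is equivariant under $O(\operatorname{ran}\Pi)\times O(\ker\Pi)$. The law of the four scalars given the past therefore depends only on $x_h$. Conditionally on $\mathcal G$,
$$
U_{h+1}=\rho_hU_h+(1-\rho_h^2)^{1/2}\Xi_h, \tag{S9}
$$
where, given the past, $\Xi_h$ is a uniform unit vector in $\operatorname{ran}\Pi\cap U_h^\perp$. The same holds for $V_h$ in $\ker\Pi$. Two indices now decide screening:
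$$
\mathcal I_g=k\Gamma_g^2+p\Gamma_g'^2,\qquad \mathcal J_g=kx_g\Gamma_g^2+p\Gamma_g'^2 .
$$

**Lemma S4 (Screening criteria).** *In the setting of Lemma S3, let $g\le p$. There is a constant $C_2$ for which the following implications hold, where each hypothesis and each success or failure is meant with probability tending to one.*

*(i) If $\mathcal J_g\ge C_2s\log p$, SIS succeeds. If $k\Gamma_g^2\ge C_2s\log p$, ranking the coordinates of $\Pi\bar\theta_g$ by magnitude succeeds.*

*(ii) If $\mathcal J_g\le s$, SIS fails.*

*(iii) If $\mathcal I_g\le s$, $q\le1/p$ and $k=p^{a+o(1)}$ with $a>b$, then $\pi_{g+1}\to0$.*

*Proof.* (i) A uniform unit vector $\Xi$ in dimension $d$ satisfies $\mathbb Ee^{\langle\Xi,y\rangle}\le e^{\|y\|^2/(2d)}$. Unroll (S9). The squared coefficients of the $\Xi_h$ sum to $1-\Gamma_g^2\le1$, and $\Pi_{jj}=k/p$. Given $\mathcal G$, each coordinate of $U_g-\Gamma_gU_0$ is thus sub-Gaussian with variance proxy $2/p$. The same holds for $V_g-\Gamma_g'V_0$.

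The population score is $\ell\sqrt{x_g}U_g+\sqrt{1-x_g}V_g$, up to a factor in $[c,C]$. By (5.1), each of $U_0$ and $V_0$ is a positive multiple of a vector within $1/(4\sqrt s)$ of $w_0$ in sup norm. The multiples have orders $\sqrt\tau$ and $1$, respectively. Adding the sampling error, which is controlled by Bernstein's inequality, gives
$$
\widehat\omega=\varrho\,(w_0+d)+R,\qquad \varrho\asymp\sqrt{\mathcal J_g/p},\qquad \|d\|_\infty\le1/(4\sqrt s). \tag{S10}
$$
Each coordinate of $R$ is $O_P(p^{-1/2})$, uniformly and conditionally on $w_0$. With probability tending to one, $\|R\|_\infty\le C\sqrt{\log p/p}$. The first term of (S10) separates active from inactive coordinates by at least $\varrho/(2\sqrt s)$, which proves the claim for SIS. The same argument applied to $U_g$ proves the other claim.

(ii) By (S10), the score of the first active variable is $O_P(p^{-1/2})$. Given $\theta_g$ and $Y^{\rm scr}$, the vector $\widehat\omega$ is Gaussian with covariance at least
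$$
\frac{\|Y^{\rm scr}\|^2}{p^2}\,\frac{\sigma_{\rm sis}^2}{1+\sigma_{\rm sis}^2}\,\Sigma .
$$
With probability tending to one this dominates $(c/p)I$, so $\widehat\omega$ contains an independent $N(0,cI/p)$ summand. For every fixed $M$, a positive fraction of all scores then exceeds $M/\sqrt p$ in magnitude. Since $D=o(p)$, the first active variable is discarded with probability tending to one.

(iii) Parametrize
$$
\bar\theta_g=\sin\phi_0\,(\cos\phi_1\,U_0+\sin\phi_1\,\Xi)+\cos\phi_0\,(\cos\phi_2\,V_0+\sin\phi_2\,\Xi'),
$$
with $\phi_0\in[0,\pi/2]$ and $\phi_1,\phi_2\in[0,\pi]$. By equivariance, given $w_0$ and the angles, $\Xi$ and $\Xi'$ are independent uniform unit vectors in $\operatorname{ran}\Pi\cap U_0^\perp$ and $\ker\Pi\cap V_0^\perp$.

Induction in (S9) gives $\mathbb E[\cos^2\phi_1\mid\mathcal G]\le\Gamma_g^2+1/(k-1)$, and similarly for $\phi_2$. Let $M=\{s\log(1/q)\}^{1/2}$. Then $M/s\to\infty$, $M=o(k)$ and $M=o(\log(1/q))$. By Markov's inequality, the event
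$$
\mathcal E=\{(5.1)\text{ holds},\ \ x_g\le1-c,\ \ k\cos^2\phi_1+p\cos^2\phi_2\le M\}
$$
has probability tending to one.

On $\mathcal E$, add independent $\mathrm{Unif}[0,p^{-1/2}]$ variables to the three angles, and call the resulting vector $\tilde\theta$. The angles stay in their ranges, their joint density is at most $p^{3/2}$, and $\|\tilde\theta-\bar\theta_g\|\le3p^{-1/2}$.

Let $\mathbb Q$ be the law of $\sin\phi_0\,U+\cos\phi_0\,V$ when $\phi_0,U,V$ are independent and uniform. It does not depend on $w_0$. Under $\mathbb Q$, the vectors $\Xi,\Xi'$ have the same conditional law as above, and the angles have density at least $c\sqrt{kp}\,\sin^k\phi_1\sin^p\phi_2$. On the range of $\tilde\theta$, this is at least $c\sqrt{kp}\,e^{-CM}$. Given $w_0$, the law of $\tilde\theta$ restricted to $\mathcal E$ is therefore at most $Cpk^{-1/2}e^{CM}\mathbb Q$.

Apply Lemma S1 with $\delta=Cp^{-1/2}$, followed by Jensen's inequality and (2.1). This gives
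$$
\pi_{g+1}\le o(1)+C\{pk^{-1/2}e^{CM}q\}^{1/2}.
$$
Since $e^{CM}q=q^{1-o(1)}\le p^{-1+o(1)}$ and $k=p^{a+o(1)}$ with $a>0$, the right side tends to zero. ∎

### S5 Proofs for Section 5 and of Theorem 4.1

**Proof of Proposition 5.1.** Choose a set $\mathcal F$ of $k/2$ frequencies uniformly from $\{1,\dots,\lfloor(p-1)/2\rfloor\}$, and put
$$
\Pi_{ij}=\frac2p\sum_{f\in\mathcal F}\cos\frac{2\pi f(i-j)}p .
$$
This is a circulant projection of rank $k$. The coordinate $(p/k)(\Pi w_0)_j$ is the average over $f\in\mathcal F$ of $\sum_iw_{0,i}\cos\{2\pi f(i-j)/p\}$.

These terms are bounded by $\sqrt s$. Over all available frequencies, their mean is $w_{0,j}+O(\sqrt s/p)$ by Fourier inversion, and their mean square is at most $2$ by Parseval's identity. Bernstein's inequality remains valid for sampling without replacement (Hoeffding, 1963, Theorem 4). It shows that (5.1) fails with probability at most $2pe^{-ck/s}\to0$. Averaging over $w_0$ gives a deterministic choice of $\mathcal F$. ∎

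**Proof of Theorem 5.1.** Here $\delta_p\to0$ and $g_*=o(p)$. If $m^2<\mu_0$, Lemma S3 gives, for $g=O(\log p)$,
$$
k\Gamma_g^2=k(m^2/\mu_0)^gp^{o(1)},\qquad p\Gamma_g'^2=p(\gamma^2/\mu_0)^gp^{o(1)}.
$$
At $g=ug_*+O(1)$, one of these exceeds $sp^c$ when $u<1$, and both are below $sp^{-c}$ when $u>1$. Lemma S4(i) and (iii) apply.

If $m^2>\mu_0$, then at $g=ug_*+O(1)$ we have $x_g\asymp1$ and $k\Gamma_g^2=s(k/s)^{1-u+o(1)}$. The formula for $\rho_h'$ following (S7) gives $\rho_h'^2\le e^{C\delta_p}\gamma^2/\mu_0\le1-c$. Hence $p\Gamma_g'^2\to0$, and the same two criteria apply. ∎

**Proof of Proposition 5.2.** For large $C_1$, the quantity $\delta_p$ is small enough for Lemma S3, whose constants do not depend on $C_1$. At $g=\lfloor1/\tau\rfloor$, that lemma gives $x_g\ge c$ and $\Gamma_g^2\ge c$. Thus $\mathcal J_g\ge ck\ge C_2s\log p$ when $C_1$ is large, and Lemma S4(i) applies. ∎

**Proof of Theorem 5.2.** For $g\le u_2\log p$, Lemma S3 gives $x_g\le p^{b-a+o(1)}\to0$. In this range, therefore,
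$$
p\Gamma_g'^2=p^{1+o(1)}(\gamma^2/\mu_0)^g,\qquad kx_g\Gamma_g^2\le p^{2a-1+o(1)}(m^2/\mu_0)^g .
$$
It follows that $\mathcal J_g\ge sp^c$ in the first interval and $\mathcal J_g\le sp^{-c}$ in the second.

In the third interval, suppose first that $g\le C\log p$. Then $\Gamma_g\asymp1$, and the lower bound on $x_g$ gives $kx_g\ge sp^c$. For larger $g\le(1-\delta)g_*$, we have $x_g\asymp1$ and $k\Gamma_g^2\ge s(k/s)^{\delta+o(1)}$. Lemma S4(i) and (ii) give all three limits. ∎

**Proof of Theorem 4.1.** Here $\mu_0=\gamma$. In case (a), Theorem 4.3 gives $\pi_g\to0$ whenever $g\ge u\log(p/s)/\log(\gamma/m^2)$ with fixed $u>1$, uniformly over $\mathcal C_\ell$. Conversely, Proposition 5.1 and Theorem 5.1 give
$$
L^*(\ell)\ge\{a-b-o(1)\}\frac{\log p}{\log(\gamma/m^2)}
$$
for every $a\in(b,1)$. Letting $a\uparrow1$ proves (a).

In case (b), the upper bound follows from Theorem 4.2(a) and $\log(1/q)\ge c_0s\log p$. The lower bound follows from Propositions 5.1 and 5.2. ∎
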